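\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\epsilon}
\newcommand{\vs}{\varsigma}

\title[Betti numbers of strata with large orders]{Bipartite Harer--Zagier numbers and the Betti numbers of strata with large non-resonant orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $g,n\geq1$ and consider the locus of pointed curves of genus $g$ on which $\sum m_ip_i$ is linearly equivalent to $k$ times the canonical divisor. This is a projectivized stratum of $k$-differentials or, for $k=0$, a double ramification locus. Let $m$ tend to infinity while avoiding each fixed homogeneous integer linear relation other than $\sum m_i=0$. We determine all rational Betti numbers of this locus up to $o(|m|^{2g})$: the middle one is an explicit polynomial of degree $2g$, and the others vanish to this order. For fixed $k$, the middle Betti number is asymptotic to a normalized ratio of bipartite Harer--Zagier numbers.
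\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Harer and Zagier \cite{HZ} counted the pairings of the sides of a polygon in order to compute the Euler characteristic of the moduli space of curves. With $S(z)=\sinh(z/2)/(z/2)$, their result reads as follows.

\begin{theorem}[Harer--Zagier]\label{thm:HZ}
For $g,n\geq1$, the orbifold Euler characteristic of $\cM_{g,n}$ is
\[\chi(\cM_{g,n})=(-1)^{n-1}(2g-3+n)!\,[z^{2g}]\,S(z)^{-2}.\]
\end{theorem}

The counting problem has a bipartite version. Take $n$ polygons with $\lambda_1,\dots,\lambda_n$ sides, and pair their sides with those of a single polygon with $\sum\lambda_i$ sides. Let $\e_g(\lambda)$ be the number of pairings that give a surface of genus $g$. Dubach and Mai \cite{DM} recently computed these numbers from Ginibre matrices when the $\lambda_i$ are equal.

This paper shows that the bipartite numbers also measure the topology of a family of moduli spaces, and that for large polygons they give an individual Betti number.

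Call $m\in\Z^n$ a \emph{signature} if $\sum m_i=k(2g-2)$ for an integer $k$; for $g=1$ we take $k=0$. Set
\[X_g(m)=\Big\{(C,p_1,\dots,p_n)\in\cM_{g,n}\ :\ \sum m_ip_i\sim kK_C\Big\}.\]
For $k\geq1$ this is the projectivized stratum of $k$-differentials, primitive or not, with labelled zeros and poles of orders $m_i$. For $k=0$ it is the double ramification locus. Its expected dimension is
\[d=2g-3+n.\]

\begin{definition}
A sequence of signatures is \emph{non-resonant} if $|m|\to\infty$ and if, for each $u\in\Z^n$ that is not a multiple of $(1,\dots,1)$, only finitely many terms satisfy $u\cdot m=0$.
\end{definition}

\begin{theorem}[Betti numbers]\label{thm:main}
Fix $g,n\geq1$. Along every non-resonant sequence of signatures, the rational Betti numbers of $X_g(m)$ satisfy
\[b_d(X_g(m))=d!\,[z^{2g}]\frac{\prod_{i=1}^nS((m_i+k)z)}{S(kz)^{2g-2+n}}+o(|m|^{2g}),\]
and $b_i(X_g(m))=o(|m|^{2g})$ for every $i\neq d$.
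\end{theorem}

Here $k$ may vary with $m$. When it is fixed, as for meromorphic Abelian or quadratic differentials, the bipartite numbers appear.

\begin{theorem}[Bipartite form]\label{thm:bip}
Fix $g\geq1$, $n\geq2$ and $k$. Put $\lambda_i=|m_i|$ and $D=\sum\lambda_i$. Along every non-resonant sequence, $b_d(X_g(m))$ has exact order $|m|^{2g}$, and
\[\sum_ib_i(X_g(m))\ \sim\ b_d(X_g(m))\ \sim\ \frac{d!}{D^{2g}}\cdot\frac{\e_g(\lambda)}{\e_0(\lambda)}.\]
\end{theorem}

For example, the sequence $(N,-N)$ is non-resonant. It describes curves with two points whose difference is $N$-torsion, and we obtain
\[b_{2g-1}(X_g(N,-N))\sim\frac{N^{2g}}{g(2g+1)(2g+2)}.\]
For $g=1$ this is the classical growth $N^2/12$ for the union of the modular curves $Y_1(N')$ with $N'\mid N$.

The non-resonance condition cannot be dropped. The surface $X_1(N,N,-2N)$ has a component that dominates $Y_1(N)$, so its first Betti number is at least a constant times $N^2$.

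The vanishing statement extends to loci cut out by several relations.

\begin{theorem}[Several relations]\label{thm:several}
Fix $g,n,s\geq1$. Consider a sequence of $s$-tuples of linearly independent signatures $m^1,\dots,m^s$ with $\min_j|m^j|\to\infty$. Suppose that each $u\in\Z^n$ that is not a multiple of $(1,\dots,1)$ is orthogonal to the whole tuple only finitely often. Then, for $i\neq3g-3+n-sg$,
\[\dim H^i_c\big(X_g(m^1)\cap\dots\cap X_g(m^s),\Q\big)=o\Big(\prod_j|m^j|^{2g}\Big).\]
\end{theorem}

For $s\geq2$ we do not evaluate the remaining Betti number. Our error terms come without a rate. The theorems do not concern holomorphic Abelian strata, of which there are finitely many for each $(g,n)$.

The closest earlier results are about Euler characteristics. Costantini, M\"oller and Zachhuber \cite{CMZ} expressed those of Abelian strata as sums over level graphs. Costantini, Sauvaget and Schmitt \cite{CSS} found a closed formula for minimal strata, and asked whether strata are K\"ahler hyperbolic, which would explain the observed sign. Battistella and Nabijou \cite{BN} treated double ramification loci of every rank in genus one. Non-tautological cohomology classes on strata were constructed by Chen, Devkota, Grushevsky and M\"oller \cite{CDGM}.

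Our proof borrows three ideas. The first is Gromov's \cite{Gr}: a K\"ahler class with a bounded primitive is incompatible with hard Lefschetz outside the middle degree. The second is L\"uck's integrality estimate \cite{Lu1}, used locally as by Elek \cite{El}, together with his argument for mapping tori \cite{Lu2}. The third is the study of torsion conditions through definable Betti coordinates, as in the work of Masser, Pila and Zannier \cite{Za}. The spaces $X_g(m)$ are neither compact nor coverings of a fixed space, and much of the work consists in dealing with this. The outcome, Theorem \ref{thm:van}, is an analogue over the Siegel modular variety of generic vanishing on a single Abelian variety \cite{KW,BSS}.

\medskip
\noindent The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:prelim} collects the results that we quote.
\item Section \ref{sec:euler} computes the Euler characteristic of $X_g(m)$, starting from the generating function of bipartite pairings. It is needed only for the main term of Theorem \ref{thm:main}.
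\item Section \ref{sec:van} proves the vanishing theorem on powers of the universal Abelian variety.
\item Section \ref{sec:strata} deduces Theorems \ref{thm:several} and \ref{thm:main}.
\item Section \ref{sec:epi} returns to polygons and proves Theorem \ref{thm:bip}.
\end{itemize}

\subsection{Notations}
We put $\vs(z)=zS(z)$ and $r=2g-2+n=d+1$. We write $\chi$ for the orbifold Euler characteristic, $e$ for the ordinary one, and $b$ for the sum of the Betti numbers. Sheaves have complex coefficients. The word \emph{definable} refers to the o-minimal structure $\R_{\rm an,exp}$.

\section{Preliminaries: Betti coordinates and perverse sheaves}\label{sec:prelim}

\subsection{The universal Abelian variety}
Let $A$ be the moduli space of principally polarized Abelian varieties of dimension $g$ with symplectic level $3$ structure. Let $\cA\to A$ be the universal family, and $B=\cA^\rho$ its $\rho$-th fibre power.

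The universal cover of $B$ is $\HH_g\times(\R^{2g})^\rho$, where $\HH_g$ is the Siegel space. Its coordinates are the period matrix $\tau$ and the \emph{Betti coordinates} $\beta=(\beta_1,\dots,\beta_\rho)$. A deck transformation is a pair $(\gamma,u)$, with $\gamma$ in the level $3$ subgroup of $\mathrm{Sp}_{2g}(\Z)$ and $u\in(\Z^{2g})^\rho$. It acts by $\tau\mapsto\gamma\tau$ and $\beta_l\mapsto\gamma\beta_l+u_l$.

\begin{theorem}[Peterzil--Starchenko \cite{PS}]\label{thm:PS}
There is a semialgebraic set $F\subset\HH_g$ such that the covering map $F\times[0,1]^{2g\rho}\to B$ is definable and surjective.
\end{theorem}

We use definable choice, cell decomposition, triangulation and Hardt triviality \cite{vdD}. In particular, the members of a definable family can be triangulated definably in the parameters, with finitely many combinatorial types. Also, a continuous definable real function is a trivial fibration over $(0,\varepsilon]$ and over $[T,\infty)$, for small $\varepsilon$ and large $T$. Both statements hold compatibly with finitely many definable subsets.

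We define two singular $2$-cocycles on $B$. Lift a singular triangle to the universal cover, and let $x_0,x_1,x_2$ be its vertices. Let $\alpha'$ be the integral of the invariant K\"ahler form over the geodesic triangle with vertices $\tau(x_0),\tau(x_1),\tau(x_2)$. With $\langle\cdot,\cdot\rangle$ the symplectic form, let
\[\alpha''=\sum_l\big\langle\beta_l(x_1)-\beta_l(x_0),\ \beta_l(x_2)-\beta_l(x_0)\big\rangle.\]
The cocycle $\alpha'$ is bounded, by Domic and Toledo \cite{DT}.

\begin{lemma}\label{lem:ample}
Each fibre power of $\cA$, including $\cA^0=A$, has an ample line bundle whose real Chern class is a linear combination of $[\alpha']$ and $[\alpha'']$.
\end{lemma}

\begin{proof}
The Hodge line bundle is ample on $A$, and its class is a multiple of $[\alpha']$. Let $\mathcal L$ be the symmetric line bundle on $\cA$, trivial along the zero section, obtained by pulling back the Poincar\'e bundle. It is relatively ample.

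Multiplication by $2$ acts by $2^q$ on the $q$-th row of the Leray spectral sequence of $\cA\to A$. A class in $H^2(\cA,\R)$ on which it acts by $4$ is therefore determined by its restriction to a fibre. Both $c_1(\mathcal L)$ and $[\alpha'']$ are such classes, and both restrict to non-zero multiples of the polarization. Hence they are proportional. Take the product of the pullbacks of $\mathcal L$ from all factors with a large power of the Hodge line bundle.
\end{proof}

We also need the standard description of degenerations of Abelian varieties \cite{Sch}.

\begin{proposition}\label{prop:mono}
Consider a holomorphic map to $A$ from the complement of $\{z_1\cdots z_p=0\}$ in a polydisc. The monodromy around $z_i=0$ has the form $1+N_i$, with $N_iN_j=0$ for all $i,j$. The forms $\langle\cdot,N_i\,\cdot\rangle$ are symmetric, integral and semidefinite of the same sign. If $N_i=0$, the map extends across the general point of $z_i=0$.
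\end{proposition}

\subsection{Perverse sheaves}
The following results are in \cite[\S\S4.1, 6.2]{BBD}.
\begin{enumerate}[(P1)]
\item If $\varphi$ is affine and quasi-finite, then $R\varphi_!$ preserves perversity.
\item If a closed embedding $\iota$ is locally defined by $c$ equations, then $\iota^*$ has perverse amplitude $[-c,0]$ and $\iota^!$ has perverse amplitude $[0,c]$.
\item If $f$ is projective with smooth source $Y$, then $Rf_*\C_Y$ is a direct sum of shifted simple perverse sheaves of geometric origin.
\item Semisimple perverse sheaves of geometric origin are stable under intermediate extension. On a projective variety with an ample class $L$, they satisfy hard Lefschetz: $L^i:H^{-i}\to H^i$ is an isomorphism for $i\geq0$.
\end{enumerate}

\subsection{Curves of compact type}\label{sec:ct}
The Torelli map is proper on the moduli space $\cM^{ct}_{g,n}$ of curves of compact type. For each signature, the section $\sum m_ip_i-kK$ of the Jacobian extends to $\cM^{ct}_{g,n}$, by twisting it to have degree zero on every component.

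Let $\lambda$ be the Hodge class, and let $\Delta$ run over the boundary divisors of $\cM^{ct}_{g,n}$. By Hain's formulas \cite{Ha}, the pullbacks of $\mathcal L$ by the sections $p_i-p_j$ and, for $g\geq2$, $(2g-2)p_i-K$ are proportional to
\begin{equation}\label{eq:hain}
\psi_i+\psi_j-\sum_{\Delta\text{ separating }p_i,p_j}\Delta,
\qquad
g(g-1)\psi_i-3\lambda-\sum_\Delta h(h-1)\Delta,
\end{equation}
with non-zero factors. Here $h$ is the genus of the side of $\Delta$ that does not contain $p_i$. The classes $\psi_i$ are nef on $\overline\cM_{g,n}$. The class $\kappa_1$ is ample there \cite{Co}, and restricts to $12\lambda+\sum\psi_i-\sum\Delta$ on $\cM^{ct}_{g,n}$.

Finally, for $m\neq0$ the stack $X_g(m)$ is smooth. Its components have dimension $d$, except those consisting of powers of holomorphic Abelian differentials; see \cite[\S1.1]{CSS}.

\section{Euler characteristic: from pairings to strata}\label{sec:euler}

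\begin{proposition}\label{prop:euler}
For $g,n\geq1$ and every signature $m$,
\begin{equation}\label{eq:euler}
\chi(X_g(m))=(-1)^{n-1}(r-1)!\,[z^{2g}]\frac{\prod_iS((m_i+k)z)}{S(z)^2\,S(kz)^r}.
\end{equation}
\end{proposition}

For $m=(2)$ and $(1,1)$ in genus $2$, and $m=(4)$ in genus $3$, this gives $-1/40$, $1/30$ and $-55/504$, as in \cite[Table 1]{CMZ}. Both sides are invariant under $m\mapsto-m$, so we assume $k\geq0$.

\subsection{Case $k=0$}
For $m=0$ the formula is Theorem \ref{thm:HZ}. Appending an entry $0$ multiplies both sides by $-r$. We may thus assume that all $m_i$ are non-zero. Let $\mu$ and $\nu$ be the partitions formed by the positive entries and by the absolute values of the negative entries.

Then $X_g(m)$ parametrizes covers of $\mathbb P^1$ with labelled profiles $\mu,\nu$ over $0,\infty$, up to scaling. The total ramification over $\C^*$ is $r$. Let $H_j$ be the weighted number of these covers whose branch locus in $\C^*$ is a given set of $j$ points. The space of such sets modulo scaling has orbifold Euler characteristic $\chi(\cM_{0,j+2})/j!=(-1)^{j-1}/j$. Hence
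\[\chi(X_g(m))=\sum_{j\geq1}\frac{(-1)^{j-1}}jH_j=\frac{d}{dt}\Big|_{t=0}\sum_{j\geq1}\binom tjH_j.\]

For a positive integer $t$, the last sum counts connected covers unramified outside $0$, $\infty$ and $t$ given points. By the Frobenius and Jucys formulas, it equals $|\mathrm{Aut}\,\mu|\,|\mathrm{Aut}\,\nu|$ times the coefficient of $\hbar^rp_\mu p'_\nu$ in $\log Z_t$, where
\[Z_t=\sum_\xi s_\xi(p)s_\xi(p')\prod_{\square\in\xi}(1+\hbar\,c(\square))^t.\]
Here $s_\xi$ is the Schur function of the partition $\xi$, and $c(\square)$ is the content of a box. The series $Z_1$ counts bipartite pairings of polygons; equivalently, it generates the mixed moments of a Ginibre matrix of size $1/\hbar$.

The identity is polynomial in $t$, so we may differentiate it. The derivative of $\log Z_t$ at $0$ is the mean of $\sum_\square\log(1+\hbar c(\square))$ under the Schur measure. Okounkov's formula for the one-point function of this measure \cite{Ok} is equivalent to
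\[\Big\langle\sum_\square e^{zc(\square)}\Big\rangle=\frac1{\vs(z)^2}\Big([x^0]\exp\sum_{j\geq1}\frac{\vs(jz)}j(p_jx^j+p'_jx^{-j})-1\Big).\]
Since $[\hbar^r]\log(1+\hbar c)=(-1)^{r-1}(r-1)!\,[z^r]e^{zc}$, we obtain
\[\chi(X_g(m))=(-1)^{r-1}(r-1)!\,[z^r]\,\frac1{\vs(z)^2}\prod_i\frac{\vs(m_iz)}{m_i},\]
which is \eqref{eq:euler}. This also settles $g=1$.

\subsection{Case $k\geq1$}
Let $g\geq2$, and assume \eqref{eq:euler} for a given $k\geq0$ and every $n$. Let $\sum m_i=(k+1)(2g-2)$. By Riemann--Roch, the linear system $|\sum m_ip_i-kK|$ has Euler characteristic $g$ at the points of $X_g(m)$, and $g-1$ at the other points of $\cM_{g,n}$.

Write its members as $\sum j_ip_i+\sum_{l=1}^tc_lq_l$, with $j_i\geq0$, $c_l\geq1$ and $q_l$ distinct unmarked points. Stratifying the total space by these multiplicities gives
\[\chi(X_g(m))+(g-1)\chi(\cM_{g,n})=\sum_{t\geq0}\frac1{t!}\sum_{\sum j_i+\sum c_l=2g-2}\chi\big(X_g(m-j,-c)\big).\]
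The induction hypothesis applies on the right. Put $a_i=m_i+k$ and
\[G_a=\sum_{j\geq0}S((a-j)z)\,x^j=\int_{-1/2}^{1/2}\frac{e^{azu}}{1-xe^{-zu}}\,du,\qquad\Phi=x^{2-2g}\,\frac{\prod_iG_{a_i}}{G_k^{\,r}}.\]
The sum over $t$ is the binomial series of $G_k^{-r}$ around $S(kz)^{-r}$. Therefore
\begin{equation}\label{eq:res}
\chi(X_g(m))+(g-1)\chi(\cM_{g,n})=(-1)^{n-1}(r-1)!\,[z^{2g}]\,S(z)^{-2}\operatorname*{Res}_{x=0}\Phi\,\frac{dx}x.
\end{equation}
Each coefficient of $\Phi$ in $z$ is rational in $x$, with poles only at $0$, $1$ and $\infty$. We apply the residue theorem.

At infinity, $G_a=-x^{-1}S((a+1)z)+O(x^{-2})$. Minus the residue there is
\[\prod_iS((a_i+1)z)\big/S((k+1)z)^r,\]
which contributes the right side of \eqref{eq:euler} for $k+1$.

At $x=1$, put $x=e^{-y}$ and $\ell=z^{-1}\log\frac{y+z/2}{y-z/2}$, expanded in powers of $z$. Grade by total degree in $(y,z)$, so that $\ell$ has degree $-1$. Then $e^{ay}G_a=\ell+a+\frac12$, up to terms of positive degree. Since $\sum a_i-rk=2g-2=r-n$,
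\[\Phi=\ell^{2-2g}+(g-1)\,\ell^{1-2g}+(\text{terms of degree at least }2g).\]
Only even powers of $z$ occur. A monomial $z^{2j}y^{-1}$ with $j\leq g$ can therefore come only from the second term, and has $j=g$. Setting $z=1$ and substituting $y=\frac12\coth(\ell/2)$, we find
\[[z^{2g}y^{-1}]\,\ell^{1-2g}=\operatorname*{Res}_{\ell=0}\frac{\ell^{1-2g}\,d\ell}{\vs(\ell)^2}=[\ell^{2g}]\,S(\ell)^{-2}.\]
As $dx/x=-dy$, minus the residue at $1$ contributes $(g-1)\chi(\cM_{g,n})$ to \eqref{eq:res}. This cancels the same term on the left and proves Proposition \ref{prop:euler}. \qed

\section{Vanishing theorem: the general case}\label{sec:van}

A vector $v_1\in\Z^\rho$ defines a homomorphism $B=\cA^\rho\to\cA$. For a tuple $v=(v_1,\dots,v_s)$ of linearly independent vectors, let $B_v$ be the common kernel. It is smooth of codimension $c=sg$. For a morphism $f:Y\to B$ we write $Y_v=f^{-1}(B_v)$.

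In this section $v$ runs through a sequence such that
\begin{equation}\label{eq:generic}
\min_j|v_j|\to\infty,\quad\text{and each }u\in\Z^\rho\setminus\{0\}\text{ is orthogonal to all the }v_j\text{ only finitely often}.
\end{equation}
Put $V=\prod_j|v_j|^{2g}$. A number is \emph{negligible} if it is $o(V)$, and a vector space is negligible if its dimension is. Implied constants do not depend on $v$.

Call a subset of $B$ \emph{thin} if, at each of its points, the $\rho$ components lie in a common proper algebraic subgroup of the fibre of $\cA$. Call a simple perverse sheaf on $B$ \emph{geometric} if one of its shifts is a direct summand of $Rf_*\C_Y$, for some projective $f:Y\to B$ with $Y$ smooth and quasi-projective.

\begin{theorem}[Asymptotic vanishing]\label{thm:van}
Let $\cP$ be a geometric simple perverse sheaf on $B$, and assume \eqref{eq:generic}. Then $H^i_c(B_v,\cP[-c])$ is negligible for $i\neq0$. If the support of $\cP$ is thin, it is negligible for all $i$.
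\end{theorem}

The proof builds triangulations of bounded geometry, shows that an ample class acts with negligible rank, shows that the cohomology at infinity is negligible, and concludes by hard Lefschetz.

\subsection{Plaques and triangulations}
By Theorem \ref{thm:PS}, we can fix a finite definable triangulation of $B$ such that each open simplex $\sigma$ has a continuous definable lift to $F\times[0,1]^{2g\rho}$. The closure $\bar\sigma$ of $\sigma$ in $B$ is contractible, so the lift extends to $\bar\sigma$. The extension is definable, and its Betti coordinates $\beta^\sigma$ stay in the unit cube. If $\sigma'$ is a face of $\sigma$, the two lifts of $\bar\sigma'$ differ by a deck transformation. We call these finitely many elements \emph{transitions}.

For $w\in(\Z^{2g})^s$, define the \emph{plaque}
\[B(\sigma,w)=\{x\in\bar\sigma:\ v_j\cdot\beta^\sigma(x)=w_j\text{ for all }j\}.\]
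The plaques cover $B_v$, and they belong to a fixed definable family with parameters $(v,w)$. A non-empty plaque has $|w_j|=O(|v_j|)$, so there are $O(V)$ of them. Distinct plaques over the same $\sigma$ are disjoint. The part of a plaque over a closed face is again a plaque, whose index is a definable function of $(v,w)$. Each plaque therefore meets $O(1)$ others.

\begin{lemma}\label{lem:few}
The number of plaques that meet each of the following sets is negligible:
\begin{enumerate}[(i)]
\item a fixed thin definable subset of $B$;
\item for a fixed morphism $f:Y\to B$ with $Y$ smooth, the image $\Sigma_v$ of the set of points at which the local maps $y\mapsto(v_j\cdot\beta(f(y)))_j$ are not submersions.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition in (ii) does not depend on the branch of $\beta$. A definable branch exists on the open star of each simplex, so the sets $\Sigma_v$ form a definable family.

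In both cases, the values of $(v_j\cdot\beta^\sigma)_j$ on the given set form a member of a fixed definable family in $\R^{2gs}$. This member has measure zero. In case (ii) this is Sard's theorem. In case (i), $v_1\cdot\beta^\sigma$ lies in a countable union of proper rational affine subspaces.

The set of values is thus a union of $O(1)$ cells that are not open. On each such cell, one coordinate is a function of the others. The cell therefore contains $O(V/\min_j|v_j|)$ integer points with $|w_j|=O(|v_j|)$.
\end{proof}

We say that a property of a sequence of simplicial complexes holds \emph{on most balls} if, for each fixed $R$, it holds on the ball of radius $R$ around all but negligibly many vertices.

\begin{lemma}\label{lem:tri}
Fix a morphism $f:Y\to B$ of quasi-projective varieties. Let $W\subset Y$ be compact, and let a bounded number of closed subsets of $Y$ be given. These sets may depend on $v$, but must belong to fixed definable families. Then $W\cap Y_v$ has a triangulation such that:
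\begin{enumerate}[(i)]
\item the given subsets cut out subcomplexes, and each closed simplex lies over a plaque;
\item the preimage of each plaque meets $O(1)$ closed simplices, so that there are $O(V)$ simplices and the vertex degrees are bounded;
\item the map to $A$ lifts to $\HH_g$ on most balls.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the simplices $\sigma$ of $B$ in order of decreasing dimension. Triangulate each compact set $W\cap f^{-1}B(\sigma,w)$ compatibly with the given subsets, with the preimages of the faces of $\sigma$, and with the simplices already chosen over the plaques containing $B(\sigma,w)$. By induction, these data belong to fixed definable families. The triangulations can thus be chosen in fixed definable families, with $O(1)$ simplices each.

From the triangulation over $B(\sigma,w)$, keep only the open simplices lying over the open simplex $\sigma$. These cells partition $W\cap Y_v$. The closure of each cell is an embedded closed simplex. By the compatibility we imposed, its boundary is a union of cells of lower dimension. We have obtained a regular CW complex, and its barycentric subdivision satisfies (i) and (ii).

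Consider an edge loop of length at most $2R+1$, based over $B(\sigma,w)$. Its monodromy $(\gamma,u)$ is a product of $O(R)$ transitions and their inverses, so it lies in a finite set depending only on $R$. The function $v_1\cdot\beta$ is constant along the lifted path, hence
\[\gamma w_1+v_1\cdot u=w_1.\]
If $\gamma\neq1$, this confines $w_1$ to a proper affine subspace, which leaves $O(V/|v_1|)$ plaques. Since such loops generate the fundamental group of the ball of radius $R$, we get (iii).
\end{proof}

\subsection{Two spectral estimates}

\begin{lemma}\label{lem:spec}
Let $K$ be a sequence of finite simplicial complexes with $O(V)$ simplices and bounded vertex degrees.
\begin{enumerate}[(i)]
\item Let $K'\to K$ be coverings of fixed degree $t$ that are trivial on most balls. Then $b(K')=t\,b(K)+o(V)$.
\item Let $\omega=\omega'+\omega''$ be real $2$-cocycles with integral classes, where $\|\omega'\|_\infty=O(1)$ and $\|\omega''\|_\infty=o(1)$. Suppose that on most balls $\omega'$ has a primitive bounded by a constant independent of the radius. Then cup product with $\omega$ has negligible rank on $H^*(K,\R)$.
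\end{enumerate}
\end{lemma}

\begin{proof}
We start with L\"uck's estimate. Let $T$ be an integer matrix of size $O(V)$ and norm $O(1)$. The product of the non-zero eigenvalues of $T^*T$ is a positive integer. Hence, for $0<\eta<1$,
\begin{equation}\label{eq:luck}
T\text{ has }O\big(V/\log(1/\eta)\big)\text{ singular values in }(0,\eta].
\end{equation}

Give the cochains of $K$ the $\ell^2$ norm. Let $\delta$ be the coboundary and $\Box=\delta\delta^*+\delta^*\delta$. Choose a constant $C\geq\|\Box\|$, let $\Pi$ be the projection on $\ker\Box$, and put $Q_R=(1-\Box/C)^R$. By \eqref{eq:luck} and the spectral theorem,
\begin{equation}\label{eq:heat}
\|Q_R-\Pi\|_{HS}^2\leq\operatorname{tr}(Q_R-\Pi)\leq\varepsilon_RV,\qquad\|\delta Q_R\|=O(R^{-1/2}),
\end{equation}
where $\varepsilon_R\to0$ as $R\to\infty$, uniformly along the sequence.

(i) A diagonal entry of $Q_R$ depends only on a ball of radius $O(R)$. The trace of $Q_R$ on $K'$ is therefore $t$ times its trace on $K$, up to $o(V)$. Since $b(K)=\operatorname{tr}\Pi$, the claim follows from \eqref{eq:heat} by letting $R\to\infty$.

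(ii) Let $L$ be the cup product with $\omega$ on cochains; its norm is $O(1)$. For a simplex $\sigma$, the cochain $x=Q_R1_\sigma$ is supported within distance $O(R)$ of $\sigma$. For all but negligibly many $\sigma$, we have $\omega'=\delta\theta$ on a larger ball, with $\|\theta\|_\infty=O(1)$. Then
\[\omega'\cup x=\delta(\theta\cup x)+\theta\cup\delta x.\]
As $\Pi\delta=0$, this gives $\|\Pi Lx\|=O(R^{-1/2})+o(1)$. Sum the squares over $\sigma$, replace $Q_R$ by $\Pi$ using \eqref{eq:heat}, and let $R\to\infty$. We obtain
\begin{equation}\label{eq:HS}
\|\Pi L\Pi\|_{HS}^2=o(V).
\end{equation}

It remains to pass from the norm to the rank. The operator $\Pi L\Pi$ depends only on the class of $\omega$. Write $\omega$ as an integer cocycle plus $\delta h$, and subtract the coboundary of the fractional part of $h$. We may then assume that $\omega$ is bounded and integer-valued.

Let $Z$ be the space of cocycles, and $\varrho$ the rank of $L$ on cohomology. The integer operator $T(x,y)=(\delta x,\,Lx-\delta y)$ has a kernel of dimension $2\dim Z-\varrho$. Fix $\eta\in(0,1)$. By \eqref{eq:HS}, there is a subspace $Z'\subset Z$ of negligible codimension on which
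\[\|\Pi Lx\|=\|\Pi L\Pi x\|\leq\eta\|x\|.\]
For $x\in Z'$, the cocycle $Lx-\Pi Lx$ is a coboundary. The pairs $(x,y)$ with $x\in Z'$ and $\delta y=Lx-\Pi Lx$ thus form a space of dimension $2\dim Z-o(V)$. On this space $\|T(x,y)\|\leq\eta\|(x,y)\|$.

By the min-max principle, $T$ has at least $\varrho-o(V)$ singular values in $(0,\eta]$. Apply \eqref{eq:luck} and let $\eta\to0$.
\end{proof}

\subsection{An ample class of negligible rank}
For the rest of this section, $Y$ is smooth and quasi-projective and $f:Y\to B$ is projective. Fix a proper continuous semialgebraic function $h:Y\to[0,\infty)$. For $T$ large in terms of $v$, the compact set $Y_v\cap\{h\leq T\}$ is a deformation retract of $Y_v$, and Lemma \ref{lem:tri} applies to it.

\begin{proposition}\label{prop:L}
There are ample line bundles on the $B_v$ whose classes $L$ act on $H^*(Y_v)$ with negligible rank.
\end{proposition}

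\begin{proof}
By \eqref{eq:generic}, the shortest non-zero vector of the lattice $\Z^\rho\cap v^\perp$ has length tending to infinity. The dual lattice is the orthogonal projection of $\Z^\rho$ to $v^\perp$. By Mahler's transference theorem, all its successive minima tend to $0$. So there are integer vectors $e_1,\dots,e_{\rho-s}$, at distance $o(1)$ from the span of $v$, that complete $v$ to a basis of $\R^\rho$. If $s=\rho$, this list is empty.

The pair $(v,e)$ defines an isogeny of $B$, so $e:B_v\to\cA^{\rho-s}$ is finite. The pullback of the bundle of Lemma \ref{lem:ample} is therefore ample. On the triangulation of Lemma \ref{lem:tri}, its class is represented by $\omega'+\omega''$, where the two terms are fixed multiples of the pullbacks of $\alpha'$ and $\alpha''$.

Each triangle lies over a plaque. There $\beta^\sigma$ is bounded and the $v_j\cdot\beta^\sigma$ are constant, so the $e_l\cdot\beta^\sigma$ vary by $o(1)$. Hence $\|\omega''\|_\infty=o(1)$.

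The cocycle $\omega'$ is bounded. On a ball that lifts to $\HH_g$, fix a point $\tau_*\in\HH_g$. Assign to an edge $(x,y)$ the K\"ahler area of the geodesic triangle $(\tau_*,\tau(x),\tau(y))$. By Stokes' theorem this is a primitive of $\alpha'$, and it obeys the same bound as $\alpha'$. Lemma \ref{lem:spec}(ii) concludes the proof.
\end{proof}

\subsection{The cohomology at infinity}

\begin{proposition}\label{prop:inf}
The map $H^*_c(Y_v)\to H^*(Y_v)$ has negligible kernel and cokernel.
\end{proposition}

\begin{proof}
Choose a smooth projective compactification $j:Y\to\bar Y$ with simple normal crossing boundary $\partial Y$. Let $\mathcal F$ be the constant sheaf of $Y_v$, viewed on $Y$. We must show that $H^*(\partial Y,Rj_*\mathcal F)$ is negligible.

Cover $\partial Y$ by finitely many compact definable sets, each contained in a definable coordinate polydisc in which $\partial Y=\{z_1\cdots z_p=0\}$. The cover is independent of $v$. By Mayer--Vietoris, it suffices to bound $H^*(E,Rj_*\mathcal F)$ for a fixed compact definable $E\subset\partial Y$ in one such polydisc.

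The map $Y\to A$ is proper, so it does not extend across any point of $\partial Y$. The matrices $N_i$ of Proposition \ref{prop:mono} are therefore non-zero. Let $c_i$ be the absolute value of the trace of the form $\langle\cdot,N_i\,\cdot\rangle$ in a fixed integral basis. It is a positive integer. Put
\[q=z_1^{c_1}\cdots z_p^{c_p}.\]
A loop with winding numbers $l_i$ has monodromy $1+\sum l_iN_i$. If this is trivial, then $\sum l_ic_i=0$, and $q$ has winding number $0$ along the loop.

Consider the compact sets
\[K=Y_v\cap\{\operatorname{dist}(\cdot,E)\leq\varepsilon,\ |q|\geq\varepsilon'\},\qquad K_+=K\cap\{q\in\R_{>0}\}.\]
For a positive integer $t$, let $K_t\to K$ be the covering defined by $q^{1/t}$. Take $\varepsilon$ and then $\varepsilon'$ sufficiently small in terms of $v$. By Hardt triviality, $H^*(K)=H^*(E,Rj_*\mathcal F)$.

Let $\Psi$ be the complex of nearby cycles of $\mathcal F$ for the function $q$, with monodromy $\mathsf T$; see \cite[\S4.2]{Di}. It can be computed either on the universal cover of the punctured $q$-disc or over the positive real axis. The second description gives $H^*(E,\Psi)=H^*(K_+)$, again by Hardt triviality. The first gives the Wang sequence
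\[\cdots\to H^i(K_t)\to H^i(E,\Psi)\xrightarrow{\ \mathsf T^t-1\ }H^i(E,\Psi)\to\cdots.\]
Applying Lemma \ref{lem:tri} to $K_+$, we get $b(K_t)\leq2b(K_+)\leq CV$, with $C$ independent of $t$.

On the other hand, $K_t\to K$ is trivial on every ball that lifts to $\HH_g$, by our choice of $q$. Lemmas \ref{lem:tri}(iii) and \ref{lem:spec}(i) give $b(K_t)=t\,b(K)+o(V)$. Thus $\limsup b(K)/V\leq C/t$ for every $t$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:van}}
Let a shift of $\cP$ be a summand of $Rf_*\C_Y$. The set $\Sigma_v\cap B_v$ is the image of the locus where $f$ is not transverse to $B_v$. It is Zariski closed, because $f$ is proper. Let $U$ be its complement in $B_v$. If the support of $\cP$ is thin, remove that support from $U$ as well. Put $Y_U=f^{-1}(U)$ and $J=Y_v\setminus Y_U$.

Triangulate $K=Y_v\cap\{h\leq T\}$ compatibly with $J$ and $\{h=T\}$, for large $T$. By Lemmas \ref{lem:few} and \ref{lem:tri}, only negligibly many simplices meet $J$. This remains true after a barycentric subdivision. Hence the spaces
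\[H^*_c(J)=H^*(J\cap K,\,J\cap\{h=T\})\qquad\text{and}\qquad H^*(Y_v,Y_U)=H^*(K,K\setminus J)\]
are negligible. With Proposition \ref{prop:inf}, this shows that each map in
\[H^*_c(Y_U)\to H^*_c(Y_v)\to H^*(Y_v)\to H^*(Y_U)\]
has negligible kernel and cokernel. By Proposition \ref{prop:L}, the class $L$ then has negligible rank on all four spaces. By proper base change, both conclusions pass to the direct summand
\begin{equation}\label{eq:four}
H^*_c(U,\cP')\to H^*_c(B_v,\cP')\to H^*(B_v,\cP')\to H^*(U,\cP'),\qquad\cP'=\cP|_{B_v}[-c].
\end{equation}
If the support of $\cP$ is thin, then $\cP'|_U=0$ and the proof is complete.

In general, let $\iota:U\to B$ be the inclusion. Since $f$ is transverse to $U$, base change shows that the natural map $\iota^*[-c]\to\iota^![c]$ is an isomorphism on $Rf_*\C_Y$, and hence on $\cP$. By (P2), $\cP'|_U$ is perverse. As $Y_U$ is smooth, (P3) shows that $\cP'|_U$ is semisimple of geometric origin.

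Embed $U$ in a projective space by a multiple of $L$. Let $\bar U$ be its closure, and let $\bar\cP$ be the intermediate extension of $\cP'|_U$. The composite map in \eqref{eq:four} factors, compatibly with $L$, as
\[H^i_c(U,\cP')\to H^i(\bar U,\bar\cP)\to H^i(U,\cP').\]

For $i>0$, the middle space is contained in the image of $L$, by (P4). The image of the composite then lies in $L\cdot H^{i-2}(U,\cP')$, which is negligible. For $i<0$, the map $L$ is injective on the middle space. The composite then vanishes on the kernel of $L$ in $H^i_c(U,\cP')$, which has negligible codimension.

In both cases the composite has negligible rank. Its kernel is negligible too, so all the spaces in \eqref{eq:four} are negligible in degree $i\neq0$. \qed

\section{Betti numbers of strata}\label{sec:strata}

Passing to subsequences in Theorem \ref{thm:several}, we may assume that one of the following holds.
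\begin{enumerate}[(I)]
\item Every tuple contains a signature with $k\neq0$. Then $g\geq2$, and we let $\Lambda$ be the lattice of all signatures.
\item All signatures have $k=0$. Then $n\geq2$, and we let $\Lambda$ be the lattice of vectors with sum zero.
\end{enumerate}
Fix a basis of $\Lambda\cong\Z^\rho$. The tuples $(m^1,\dots,m^s)$ become tuples $v$ that satisfy \eqref{eq:generic}.

Let $M\subset M^{ct}$ be the level $3$ covers of $\cM_{g,n}\subset\cM^{ct}_{g,n}$. They are smooth quasi-projective varieties with an action of $G=\mathrm{Sp}_{2g}(\Z/3)$. The sections of the Jacobian attached to the basis of $\Lambda$ define a projective morphism $\bar\varphi:M^{ct}\to B$. Let $\varphi$ be its restriction to $M$. Then $M_v=\varphi^{-1}(B_v)$ is the level $3$ cover of $\bigcap_jX_g(m^j)$.

\subsection{The Abel--Jacobi map is affine away from a thin set}

\begin{lemma}\label{lem:affine}
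The map $\varphi$ is quasi-finite. There is a thin closed subvariety $B_0\subset B$ such that $\varphi$ is affine over $B\setminus B_0$.
\end{lemma}

\begin{proof}
By Torelli's theorem, the image of a point determines the curve. In case (I) it also determines the classes $(2g-2)p_i-K$, and hence each $p_i$ up to finitely many choices. In case (II) it determines the non-zero classes $p_i-p_j$. For $g\geq2$ such a class comes from at most two pairs of points, and for $g=1$ these classes determine the points up to translation. Thus $\varphi$ is quasi-finite.

In case (I), let $B_0$ be the image under $\bar\varphi$ of the divisor of curves with an unmarked tail of genus $1$. In case (II), take unmarked tails of any positive genus. The extended sections restrict trivially to these tails. Indeed, they restrict to multiples of the node that have degree zero. So $B_0$ is thin, and it is closed because $\bar\varphi$ is proper.

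Put $M'=\bar\varphi^{-1}(B\setminus B_0)$. A boundary divisor that meets $M'$ either separates two marked points or, in case (I), cuts off an unmarked tail of genus $h\geq2$.

Work with rational divisor classes on $M'$ modulo pullbacks from $B$. Then $\lambda$ vanishes. The first class in \eqref{eq:hain} also vanishes, and so does the second in case (I). These relations express $\sum\psi_i$, and hence $\kappa_1$, as a combination of boundary divisors. Adding all of them shows that a non-negative combination $\psi$ of the $\psi_i$ equals a combination in which every boundary divisor of $M'$ has a positive coefficient.

For large $t$, the ample class $\kappa_1+t\psi$ is therefore equivalent to an effective divisor whose support is exactly $M'\setminus M$. This divisor is relatively ample for the projective map $M'\to B\setminus B_0$, so its complement is affine over $B\setminus B_0$.
\end{proof}

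\subsection{The proof of Theorem \ref{thm:several}}
Let $\mathcal K=R\varphi_!\C_M[3g-3+n]$. By base change,
\[H^{i+3g-3+n-c}_c(M_v)=H^i_c(B_v,\mathcal K[-c]).\]

After blowing up the boundary of $M^{ct}$, we may assume that it has simple normal crossings. The extension by zero of $\C_M$ is then resolved by the constant sheaves of the smooth closed strata, which are projective over $B$. By (P3), every simple constituent of every perverse cohomology sheaf ${}^p\mathcal H^j(\mathcal K)$ is geometric. There are finitely many constituents, and they do not depend on $v$.

By Lemma \ref{lem:affine} and (P1), $\mathcal K$ is perverse outside $B_0$. The constituents with $j\neq0$ thus have thin support, and by Theorem \ref{thm:van} they contribute negligibly in all degrees. Those with $j=0$ contribute negligibly in degrees $i\neq0$.

Hence $H^i_c(M_v)$ is negligible for $i\neq3g-3+n-sg$. The compactly supported cohomology of $\bigcap_jX_g(m^j)$ is its $G$-invariant part. \qed

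\subsection{The proof of Theorem \ref{thm:main}}
Take $s=1$. The variety $M_v$ is smooth. Its components of dimension other than $d$ belong to a finite list, namely the level covers of the holomorphic Abelian strata in $\cM_{g,n}$. Poincar\'e duality on the other components gives $b_i(X_g(m))=o(|m|^{2g})$ for $i\neq d$. Consequently
\[b_d(X_g(m))=(-1)^de(X_g(m))+o(|m|^{2g}).\]

We now compare the two Euler characteristics, using
\[e(X_g(m))=\frac1{|G|}\sum_{\gamma\in G}e(M^\gamma\cap M_v),\qquad\chi(X_g(m))=\frac{e(M_v)}{|G|}.\]
For $\gamma\neq1$, a point of the fixed locus $M^\gamma$ is a pointed curve with an automorphism that acts non-trivially on its Jacobian. This automorphism fixes every class $\sum m_ip_i-kK$. So $\varphi(M^\gamma)$ is thin.

Apply Lemmas \ref{lem:few}(i) and \ref{lem:tri} to $Y=M^\gamma$, with $W$ a large sublevel set of a proper semialgebraic function. They show that $b(M^\gamma\cap M_v)$ is negligible. Therefore $e(X_g(m))=\chi(X_g(m))+o(|m|^{2g})$.

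Finally, insert Proposition \ref{prop:euler}. We have $d=r-1\equiv n-1\pmod2$, and omitting the factor $S(z)^{-2}$ changes the result by $O(|m|^{2g-2})$. \qed

\section{Epilogue: recovering the bipartite Harer--Zagier numbers}\label{sec:epi}

Let $\lambda_1,\dots,\lambda_n$ be positive integers with sum $D$, and let $\mathsf E$ be the shift $N\mapsto N-1$. Stanley's form \cite{St} of the bipartite formula, which goes back to Jackson \cite{Ja}, is
\[\sum_g\e_g(\lambda)N^{D-n+1-2g}=\frac1{D+1}\prod_{i=1}^n(1-\mathsf E^{\lambda_i})\ N(N+1)\cdots(N+D).\]
The case of equal $\lambda_i$ is the main theorem of \cite{DM}. Multiply by $e^{-Nz}$ and sum over $N\geq0$. The right side becomes $D!\,\vs(z)^{-D-2}\prod_i\vs(\lambda_iz)$. The polar part of $\sum_NN^je^{-Nz}$ at $z=0$ is $j!\,z^{-j-1}$, so
\[\e_g(\lambda)=\frac{D!\,\prod_i\lambda_i}{(D-n+1-2g)!}\,[z^{2g}]\frac{\prod_iS(\lambda_iz)}{S(z)^{D+2}}.\]
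The coefficient of $z^{2j}$ in $S(z)^{-D-2}$ is $O(D^j)$. For fixed $g$ and $n$, it follows that
\[\frac{\e_g(\lambda)}{D^{2g}\,\e_0(\lambda)}=[z^{2g}]\prod_iS(\lambda_iz)+O(D^{2g-1}).\]
The main term has exact order $D^{2g}$, because the even series $S$ has positive coefficients.

Now let $m$ be non-resonant with $k$ fixed. The entries $m_i$ are eventually non-zero, and we put $\lambda_i=|m_i|$. The polynomial in Theorem \ref{thm:main} equals $d!\,[z^{2g}]\prod_iS(\lambda_iz)+O(D^{2g-1})$. Comparing with the last display proves Theorem \ref{thm:bip}. \qed

\end{document}
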